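# The number of proxy points needed for bounded error amplification in 3D Laplace problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy surface method controls the error of an interpolative decomposition on a far field by testing it at finitely many points. For the 3D Laplace kernel at precision $\varepsilon=e^{-L}$, the far-field interaction has rank $O(L^2)$. We ask how many proxy points are needed if the largest far-field error is to be within a fixed factor of the largest error at those points. Over all closed far fields separated from the source ball, the worst case is $L^{3+o(1)}$. The lower bound holds for one fixed, disconnected far field, and for arbitrary linear tests that estimate the error from both sides. For smooth closed proxy surfaces that may depend on $\varepsilon$, the worst-case exponent is $3$ for factors strictly between $1$ and $3$, and at least $5/2$ for every fixed factor. On a fixed convex or $C^{1,1}$ surface, $O(L^2)$ evenly spread points give any prescribed factor greater than $1$.

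## 1. Introduction

Fast algorithms for integral equations repeatedly compress kernel blocks $K(X_0,Y_0)$, where $X_0$ lies in a bounded domain $\mathcal X$ and $Y_0$ is a large set in a far field $\mathcal Y$. The proxy surface method of Martinsson and Rokhlin [12] computes an interpolative decomposition (ID) against a small set $Y_p$ on the boundary of $\mathcal Y$ and reuses it for $Y_0$. Recursive skeletonization [6] relies on this step, and the kernel-independent fast multipole method [18] uses a related construction.

The usual justification is that far-field charges can be replaced by equivalent charges of comparable size on the boundary. At precision $\varepsilon=e^{-L}$, the 3D Laplace interaction has rank $O(L^2)$, whereas polynomial approximation of a general analytic kernel gives $O(L^3)$. It is natural to expect that $O(L^2)$ proxy points can carry the equivalent charges.

Xing and Chow [15] analyzed spherical proxy surfaces. They showed that, with $O(L^2)$ points, the error at the proxy points is amplified by at most $O(L)$ on the far field. Later analyses treat spherical proxies for layer potentials [5] and kernels in the complex plane [11, 17]. Proxy points for general kernels and domains are selected numerically in [16].

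In this paper, we show that the rank does not govern the number of proxy points when the amplification must stay bounded. Every far field admits a proxy set with $O((L\log L)^3)$ points, and there is a fixed far field that needs at least
$$L^3\exp\big(-C(\log\log L)^2\big)$$
points for all small $\varepsilon$ (Theorem 1). In the worst case, harmonicity lowers the exponent of the rank but not that of the number of proxy points. This far field consists of the exterior of a ball, countably many small balls, and their limit point.

We also prove superquadratic lower bounds for smooth closed proxy surfaces depending on $\varepsilon$ (Theorem 2). Finally, we confirm the expected order $L^2$ for each fixed surface satisfying a uniform ball condition on its far-field side, including the cube (Theorem 3).

## 2. Background

Let $K(x,y)=1/|x-y|$. After scaling, take $\mathcal X=B(0,\rho)$ with $0<\rho<1$. A *far field* is a nonempty closed set $\mathcal Y\subset\{|y|\ge1\}$, and its boundary is denoted by $\Gamma$. We write $L=\log(1/\varepsilon)$. Positive constants $c,C$ may depend on $\rho$ and may change from line to line.

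For finitely many real charges $q=(q_i)$ at points $x_i\in\mathcal X$, put
$$e_q(y)=\sum_i q_iK(x_i,y),\qquad \|q\|_1=\sum_i|q_i|,\qquad \|e_q\|_{\mathcal Y}=\sup_{\mathcal Y}|e_q|.$$
The proxy method computes an ID $K(X_0,Y_p)\approx UK(X_{\rm rep},Y_p)$, with $X_{\rm rep}\subset X_0$, and uses the same $U$ throughout $\mathcal Y$. The error in row $i$ is
$$K(x_i,y)-u_i^TK(X_{\rm rep},y),$$
which is a potential $e_q$. Conversely, dividing a nonzero $q$ by its charge of largest modulus makes $e_q$ the row error of an ID with coefficients bounded by $1$.

For $\Lambda\ge1$, call a finite set $Y_p\subset\mathcal Y$ an *$(\varepsilon,\Lambda)$-proxy set* if
$$\|e_q\|_{\mathcal Y}\le\Lambda\max_{Y_p}|e_q|+\varepsilon\|q\|_1\qquad\text{for all }q. \tag{1}$$
This is exactly the requirement that the equivalent charges be bounded. Indeed, for each $y\in\mathcal Y$ the minimax theorem gives
$$\min_{\|w\|_1\le\Lambda}\ \sup_{x\in\mathcal X}|K(x,y)-K(x,Y_p)w|=\sup_{\|q\|_1\le1}\Big(e_q(y)-\Lambda\max_{Y_p}|e_q|\Big).$$
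Thus (1) says that every unit charge in $\mathcal Y$ can be replaced, to precision $\varepsilon$, by charges on $Y_p$ of total size at most $\Lambda$.

One could also estimate the error using weighted points outside $\mathcal Y$, dipoles, or other measurements. Call linear functionals $\phi_1,\dots,\phi_M$ of the charges an *$(\varepsilon,\Lambda)$-test family* if, for all $q$,
$$\max_i|\phi_i(q)|\le\|e_q\|_{\mathcal Y}+\varepsilon\|q\|_1,\qquad \|e_q\|_{\mathcal Y}\le\Lambda\max_i|\phi_i(q)|+\varepsilon\|q\|_1. \tag{2}$$
Evaluation on a proxy set is a special case.

Write $y^*=y/|y|^2$. Truncating the multipole expansion gives a harmonic polynomial $P$ of degree at most $n$ such that
$$\big|e_q(y)-|y^*|P(y^*)\big|\le\frac{\rho^{n+1}}{1-\rho}\|q\|_1,\qquad |y|\ge1. \tag{3}$$
These polynomials form a space of dimension $(n+1)^2$, which gives the rank bound $O(L^2)$.

For a sphere, the argument of [15] gives (1) with about $2n^2$ points and $\Lambda=n+1$, where $n=O(L)$. It even allows a root mean square in place of the maximum over $Y_p$. More generally, on any $D$-dimensional space of bounded functions, the supremum is at most $C\sqrt D$ times the maximum over some $2D$ points [9]. By (3), every far field therefore admits $O(L^2)$ proxy points with $\Lambda=O(L)$.

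Bounded $\Lambda$ is the subject of the theory of norming sets and polynomial meshes [2, 7, 10]. For all polynomials of degree $n$ in three variables, $O((n\log n)^3)$ points suffice on any compact set [1], and $O(n^3)$ suffice on convex bodies [3]. These counts are within logarithmic factors of the dimension. We know of no earlier result deciding whether the same holds for harmonic polynomials.

We consider two questions: (a) how large a proxy set must be in the worst case when $\Lambda$ is bounded, and (b) which proxy surfaces allow the order $L^2$.

## 3. Main result

We work in the inverted variable $z=y^*$. A compact set $E$ in the closed unit ball, containing a nonzero point, defines the far field
$$\mathcal Y_E=\{y\ne0:y^*\in E\}.$$
The first two lemmas reduce lower bounds to the construction of harmonic functions with disjoint peaks on $E$.

**Lemma 1.** *Let $u$ be real and harmonic on $\mathbb R^3$. Then $|y^*|u(y^*)$ is a uniform limit on $\{|y|\ge1\}$ of potentials $e_q$ with*
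$$\|q\|_1\le34\max_{|z|\le4/\rho}|u(z)|.$$

*Proof.* Expand $u=\sum_lu_l$ into homogeneous harmonic polynomials. The Legendre projection formula gives
$$|u_l(\theta)|\le(2l+1)r^{-l}\max_{|z|=r}|u(z)|,\qquad|\theta|=1. \tag{4}$$
For $r<|y|$, the mean of $u_l(\theta)K(r\theta,y)$ over the unit sphere is $r^l|y^*|u_l(y^*)/(2l+1)$. Hence $|y^*|u(y^*)$ is the potential of the density
$$\sum_l(2l+1)(2/\rho)^lu_l(\theta)$$
with respect to normalized area on the sphere of radius $\rho/2$. Apply (4) with $r=4/\rho$ and use $\sum_l(2l+1)^22^{-l}=34$. Finally, divide that sphere into small cells and concentrate the charge of each cell at one of its points. ∎

**Lemma 2.** *Let $U_1,\dots,U_M\subset E$ be disjoint. Suppose that $u_1,\dots,u_M$ are real and harmonic on $\mathbb R^3$, that $|u_i|\le e^{L/2}$ on $\{|z|\le4/\rho\}$, and that*
$$h_i:=\max_{z\in E}|z||u_i(z)|\ge\tfrac14,\qquad |z||u_i(z)|\le\delta h_i\quad(z\in E\setminus U_i).$$
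*Put $\delta_*=\delta+300\sqrt\varepsilon$.*

1. *If $\Lambda\delta_*<1$, every $(\varepsilon,\Lambda)$-proxy set for $\mathcal Y_E$ has at least $M$ points.*
2. *If $8\Lambda\delta_*\le1$, every $(\varepsilon,\Lambda)$-test family for $\mathcal Y_E$ has at least $M/(4\Lambda)$ members.*

*Proof.* Lemma 1 and normalization give charge systems $q^{(i)}$ with $\varepsilon\|q^{(i)}\|_1\le140\sqrt\varepsilon$. Their potentials have supremum norm $1$ on $\mathcal Y_E$ and modulus at most $\delta+\varepsilon$ where $y^*\in E\setminus U_i$. If the inverted proxy set misses some $U_i$, then (1) gives $1\le\Lambda\delta_*$. This proves the first statement.

For the second, (2) assigns to each $i$ a functional $\phi$ with $|\phi(q^{(i)})|\ge1/(2\Lambda)$. Suppose that $s$ indices are assigned the same functional. Add their charge systems, with signs chosen so that all the values of $\phi$ are positive. Since the $U_i$ are disjoint, the first inequality in (2) gives
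$$\frac{s}{2\Lambda}\le1+s\delta_*\le1+\frac{s}{8\Lambda}.$$
Thus $s\le4\Lambda$. ∎

We will place peaks near every point of a three-dimensional lattice. The building blocks are harmonic functions that grow exponentially in one direction and solve the Helmholtz equation in the perpendicular plane. Such a function can single out one lattice line parallel to its growth direction. An average over many directions then singles out one lattice point.

The difficulty is that these functions grow at different exponential rates. We make them vanish at the lattice points to different orders, so that one small displacement of each point cancels all the growth factors at once.

The next lemma supplies the Helmholtz solutions. It uses three familiar ideas: lattice points on a circle produce zeros of high order, random subset products equidistribute in a finite abelian group [4], and residues modulo small primes distinguish large integers [8].

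**Lemma 3.** *For each sufficiently large integer $k$, there are an integer $R\ge k^{30}$ with $\log R\le C(\log k)^2$ and a function $g:\mathbb Z[\mathrm i]\to[-1,1]$ satisfying*
$$g(0)=1,\qquad |g(\mu)|\le C/k\quad(0<|\mu|\le4^k),$$
*with the following property. For every integer $1\le\ell\le k^{21}$, there is a finite sum*
$$F_\ell(w)=\sum_{|\xi|=R}c_\xi e^{2\pi\mathrm i\operatorname{Re}(\xi w)},\qquad\sum_\xi|c_\xi|\le R^{2\ell},$$
*such that*
$$|F_\ell(\mu+w)-g(\mu)w^\ell|\le R^{6\ell}|w|^{\ell+1}\qquad(\mu\in\mathbb Z[\mathrm i],\ w\in\mathbb C). \tag{5}$$

*Proof.* We first choose the circle. Put $r=\lceil30\log_2k\rceil$ and $H=4k^4$. For $1\le\nu\le r$, choose independent uniform integers $t_\nu\in[8^\nu H,8^\nu H+H)$. Define
$$R=\prod_{\nu=1}^r(t_\nu^2+1),\qquad \omega_I=\prod_{\nu\in I}(t_\nu+\mathrm i)^2\prod_{\nu\notin I}(t_\nu^2+1),\qquad I\subset\{1,\dots,r\}.$$
The stated bounds on $R$ hold for every choice. Each $\omega_I$ is a Gaussian integer of modulus $R$ and argument $2\sum_{\nu\in I}\arctan(1/t_\nu)$. Successive angles decrease by a factor greater than $2$, and their total is less than $2\pi$. Hence the $2^r$ numbers $\omega_I$ are distinct.

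For each prime $p\equiv1\pmod4$ in $[k^2,2k^2]$, fix a factorization $p=\varpi\bar\varpi$, so that $\mathbb Z[\mathrm i]/(\varpi)=\mathbb F_p$. Call $p$ *good* if each nonzero class modulo $\varpi$ contains at least $2^r/(2p)$ of the $\omega_I$.

Each residue of $t_\nu$ modulo $p$ has probability at most $1/p+1/H\le1/(p-1)$. Thus $p\mid R$ with probability at most $2r/(p-1)$. If $p\nmid R$, then in $\mathbb F_p^\times$ we have
$$\omega_I=R\prod_{\nu\in I}\gamma_\nu,\qquad\gamma_\nu=\frac{t_\nu+\mathrm i}{t_\nu-\mathrm i}.$$
By orthogonality of multiplicative characters, the number of $\omega_I$ in a class $a\ne0$ is then
$$\frac{2^r}{p-1}\sum_\chi\chi(R/a)Z_\chi,\qquad Z_\chi=\prod_{\nu=1}^r\frac{1+\chi(\gamma_\nu)}2.$$
The map $t\mapsto(t+\mathrm i)/(t-\mathrm i)$ is injective on $\mathbb F_p\setminus\{\pm\mathrm i\}$. For nontrivial $\chi$, independence therefore gives
$$\mathbb E\big[\mathbf 1_{p\nmid R}|Z_\chi|^2\big]\le\Big(\frac1{p-1}\sum_{\gamma\in\mathbb F_p^\times}\frac{|1+\chi(\gamma)|^2}4\Big)^r=2^{-r}.$$
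The prime is good if $p\nmid R$ and $\sum_{\chi\ne1}|Z_\chi|\le1/2$. By the Cauchy–Schwarz and Markov inequalities, it fails to be good with probability at most
$$\frac{2r}{p-1}+2p\,2^{-r/2}<\frac12.$$
Fix a choice of the $t_\nu$ for which at least half the primes are good. By the prime number theorem for the progression $1\bmod4$, there are at least $ck^2/\log k$ good primes.

Next fix a good prime and a class $a\ne0$. Since $2^r/(2p)\ge k^{28}/4\ge2\ell+1$, we can select distinct numbers $\omega_0,\dots,\omega_{2\ell}$ among the $\omega_I$ in that class. Put $\xi_j=\omega_j\bar\varpi/\varpi$ and $\eta_j=\xi_j/R$, and define
$$F_{p,a}(w)=\frac{\ell!}{(\pi\mathrm iR)^\ell}\sum_{j=0}^{2\ell}\frac{\eta_j^\ell}{\prod_{j'\ne j}(\eta_j-\eta_{j'})}\,e^{2\pi\mathrm i\operatorname{Re}(\xi_jw)}.$$
The $\eta_j$ lie on the unit circle and are separated by at least $1/R$. Also $(2\ell+1)\ell!\le(\pi R)^\ell$. The coefficients therefore have total modulus at most $R^{2\ell}$.

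The $j$th exponential equals $\exp(\pi\mathrm iR(\eta_jw+\eta_j^{-1}\bar w))$. Consequently, the coefficient of $w^\alpha\bar w^\beta$ in $F_{p,a}$ is a multiple of the divided difference of $\eta^{\ell+\alpha-\beta}$ at the $2\ell+1$ nodes. For $\alpha+\beta\le\ell$, this divided difference vanishes unless $(\alpha,\beta)=(\ell,0)$, when it equals $1$. So the Taylor polynomial of degree $\ell$ is $w^\ell$, and
$$|F_{p,a}(w)-w^\ell|\le R^{2\ell}(2\pi R|w|)^{\ell+1}\le R^{6\ell}|w|^{\ell+1}.$$

The function $\psi(\mu)=\exp(2\pi\mathrm i\operatorname{Re}(\mu\bar\varpi/\varpi))$ is an additive character of $\mathbb Z[\mathrm i]/(\varpi)$. It is nontrivial because $\bar\varpi/\varpi\notin\mathbb Z[\mathrm i]$. All the selected $\omega_j$ lie in the class $a$, so
$$F_{p,a}(\mu+w)=\psi(a\mu)F_{p,a}(w).$$
Define $F_\ell$ by averaging $F_{p,a}$ first over $a\ne0$ and then over the good primes. Then (5) holds, where $g(\mu)$ is the average over good primes of a number equal to $1$ if $\varpi\mid\mu$ and to $-1/(p-1)$ otherwise.

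If $0<|\mu|\le4^k$, the product of the primes with $\varpi\mid\mu$ divides $|\mu|^2\le16^k$. There are at most $Ck/\log k$ such primes. Hence $|g(\mu)|\le C/k$. ∎

**Proposition 1.** *Let $k$ be sufficiently large and put $J=\lceil5\log_2k\rceil$. There are $8^k$ distinct points $\zeta_\mu\in B(0,k^{-5})$ and real harmonic functions $u_\mu$ on $\mathbb R^3$ such that*
$$u_\mu(\zeta_\mu)=1+O(1/k),\qquad|u_\mu(\zeta_\lambda)|\le1/J+O(1/k)\quad(\lambda\ne\mu), \tag{6}$$
$$|u_\mu(z)|\le1/k\qquad\text{if }|z|\le2\text{ and }z_1\le-10k^{-5}, \tag{7}$$
$$\log|u_\mu(z)|\le2^ke^{C(\log k)^2}(1+|z|)\qquad(z\in\mathbb R^3). \tag{8}$$

*Proof.* Put $m=2^k$ and $N=4^J$, and take $R,g,F_\ell$ from Lemma 3. For $1\le j\le J$, define the positive integers
$$a_j=N^22^{-j}-2^j,\qquad b_j=N^22^{-j}+2^j,\qquad\ell_j=a_j+1.$$
They satisfy
$$a_j^2+(2N)^2=b_j^2,\qquad b_j\le2a_j,\qquad 2N/a_j\le4k^{-5},\qquad\ell_j\le N^2\le k^{21}.$$
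Set
$$A_j=(a_j,2N,0),\qquad w_j(x)=(a_jx_2-2Nx_1)+\mathrm ib_jx_3.$$
The vector $A_j$ and the gradients of $\operatorname{Re}w_j$ and $\operatorname{Im}w_j$ are mutually orthogonal, and all have length $b_j$. Hence
$$\exp\big(2\pi RA_j\cdot x+2\pi\mathrm i\operatorname{Re}(\xi w_j(x))\big)$$
is harmonic whenever $|\xi|=R$. Moreover, $w_j$ maps $\mathbb Z^3$ into $\mathbb Z[\mathrm i]$, and its kernel is the line $\mathbb RA_j$. These $J$ lines are distinct.

Let $\sigma=e^{-100RNm}$. Displace each $\lambda\in\{0,\dots,m-1\}^3$ to
$$x_\lambda=\lambda+(0,s_\lambda,t_\lambda),\qquad s_\lambda=\sigma^2e^{-2\pi R\lambda_1},\qquad t_\lambda=\sigma^3e^{-4\pi RN\lambda_2}.$$
This choice gives, simultaneously for every $j$,
$$s_\lambda^{a_j}\,t_\lambda=\sigma^{2a_j+3}e^{-2\pi RA_j\cdot\lambda}. \tag{9}$$
Since $\sigma^{9/4}\le s_\lambda\le\sigma^2$ and $\sigma^{13/4}\le t_\lambda\le\sigma^3$, we also have
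$$t_\lambda/s_\lambda\le\sigma^{3/4},\qquad s_\lambda^2/t_\lambda\le\sigma^{3/4}. \tag{10}$$

For $\mu\in\{0,\dots,m-1\}^3$, define the real harmonic functions
$$v_{j,\mu}(x)=\frac{e^{2\pi RA_j\cdot x}\,\operatorname{Im}F_{\ell_j}(w_j(x-\mu))}{\ell_j\,a_j^{a_j}\,b_j\,\sigma^{2a_j+3}},\qquad v_\mu=\frac1J\sum_{j=1}^Jv_{j,\mu}.$$
To evaluate them at $x_\lambda$, write $\ell=\ell_j$, $\alpha=a_js_\lambda$ and $\beta=b_jt_\lambda$. Then
$$w_j(x_\lambda-\mu)=w_j(\lambda-\mu)+\alpha+\mathrm i\beta,\qquad0<\beta\le\alpha.$$
By (5) and the binomial theorem,
$$\left|\frac{\operatorname{Im}F_\ell(w_j(x_\lambda-\mu))}{\ell\alpha^{\ell-1}\beta}-g(w_j(\lambda-\mu))\right|\le2^\ell\frac{\beta^2}{\alpha^2}+R^{6\ell}2^{\ell+1}\frac{\alpha^2}{\ell\beta}.$$
The right side is $O(\sigma^{1/2})$ by (10), because $\ell\log R=o(m)$. By (9), the denominator in the definition of $v_{j,\mu}$ equals $e^{2\pi RA_j\cdot\lambda}\ell\alpha^{\ell-1}\beta$. Finally, $e^{2\pi RA_j\cdot(x_\lambda-\lambda)}=1+O(\sigma)$. Therefore
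$$v_{j,\mu}(x_\lambda)=g(w_j(\lambda-\mu))+O(\sigma^{1/2}). \tag{11}$$

If $\lambda=\mu$, every leading term in (11) equals $1$. If $\lambda\ne\mu$, at most one of the numbers $w_j(\lambda-\mu)$ vanishes. All of them have modulus at most $2N^2m\le4^k$, so the remaining leading terms are $O(1/k)$. This proves (6) for
$$\zeta_\lambda=x_\lambda/S,\qquad u_\mu(z)=v_\mu(Sz),\qquad S=100Nmk^5.$$
The points $\zeta_\lambda$ lie in $B(0,k^{-5})$.

For the remaining estimates, $|F_\ell|\le R^{2\ell}$ gives
$$\log|v_{j,\mu}(x)|\le2\pi R\,(A_j\cdot x+100a_jNm).$$
Using $2N/a_j\le4k^{-5}$, we obtain
$$\log|v_{j,\mu}(Sz)|\le2\pi Ra_jS\,\big(z_1+k^{-5}(4|z|+1)\big).$$
Under the conditions of (7), the right side is at most $-m$. The bound (8) follows from $Ra_jS\le2^ke^{C(\log k)^2}$. ∎

Property (7) allows us to place all these clusters in one compact set without interference. This gives the main theorem.

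**Theorem 1 (Worst-case number of proxy points).**

1. *For each $\Lambda>1$, there is a constant $C=C(\rho,\Lambda)$ such that, for all $L\ge2$, every far field has an $(\varepsilon,\Lambda)$-proxy set with at most $C(L\log L)^3$ points.*
2. *There is a fixed far field, consisting of $\{|y|\ge4\}$, countably many disjoint closed balls and one limit point, with the following property. For all sufficiently small $\varepsilon$ and all $1\le\Lambda\le\frac14\log\log L$, every $(\varepsilon,\Lambda)$-test family has at least*
$$L^3\exp\big(-C(\log\log L)^2\big)$$
*members. In particular, this bound holds for every $(\varepsilon,\Lambda)$-proxy set.*

*Proof.* The first statement is a weighted version of the Fekete point argument in [1]. Choose $n=O(L)$ so that the error in (3) is at most $\varepsilon\|q\|_1/(1+\Lambda)$. Then choose an integer $t=O(\log L)$ with $(tn+1)^{3/t}\le\Lambda$.

The functions $|y^*|^tQ(y^*)$, where $Q$ is any polynomial of degree at most $tn$, form a space on $\mathcal Y$ of dimension $D\le(tn+1)^3$. They are continuous and vanish at infinity. Hence there is a set $Y_p$ of $D$ points maximizing the modulus of the evaluation determinant of a basis. The associated Lagrange functions are bounded by $1$. Interpolating the $t$th power of $f(y)=|y^*|P(y^*)$ gives
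$$\|f\|_{\mathcal Y}\le D^{1/t}\max_{Y_p}|f|\le\Lambda\max_{Y_p}|f|.$$
Together with (3), this proves (1).

For the second statement, fix a large $k_0$. For $k\ge k_0$, put
$$c_k=\tfrac12\big(\cos(1/k),\sin(1/k),0\big),\qquad D_k=\overline B(c_k,k^{-5}),\qquad c_\infty=(\tfrac12,0,0).$$
Transfer the points and functions of Proposition 1 by a rigid motion taking $0$ to $c_k$ and the first coordinate direction to $2c_k$. Around these points, choose disjoint closed balls $U_{k,\mu}\subset D_k$. Make them so small that each function of the $k$th cluster varies by at most $1/k$ on each of them. The set
$$E=\overline B(0,\tfrac14)\cup\{c_\infty\}\cup\bigcup_{k,\mu}U_{k,\mu}$$
is compact.

Let $k'\ne k$ and $h=\min(k,k')$. The angle between $c_k$ and $c_{k'}$ is at least $1/(2h^2)$. For $z\in D_{k'}$, it follows that
$$(z-c_k)\cdot2c_k\le-\frac1{20h^4}+\frac1{h^5}\le-\frac1{40k^4}\le-10k^{-5}.$$
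The final bound also holds at $c_\infty$ and on $\overline B(0,1/4)$. Thus the $D_k$ are disjoint, and $\mathcal Y_E$ has the stated form. By (7), the functions of cluster $k$ have modulus at most $1/k$ on $E\setminus D_k$.

Given a small $\varepsilon$, take the largest $k$ with $2^ke^{C_1(\log k)^2}\le L$. Here $C_1$ is chosen so that (8) gives $|u_\mu|\le e^{L/2}$ on $\{|z|\le4/\rho\}$. Then
$$8^k\ge L^3e^{-C(\log\log L)^2},\qquad J\ge5\log\log L.$$
Since $|z|=1/2+O(k^{-5})$ on $D_k$, the hypotheses of Lemma 2 hold with $M=8^k$ and $\delta=1/J+O(1/k)$. For small $\varepsilon$, we have $\delta_*\le2/J$, and hence $8\Lambda\delta_*\le1$. Every test family therefore has at least $8^k/(4\Lambda)$ members. Increasing $C$ absorbs the denominator. ∎

The two-sided requirement in (2) matters. If only an upper bound on the error is wanted, one can enlarge $\mathcal Y$ to $\{|y|\ge1\}$ and use $O(L^2)$ points on the unit sphere, by Theorem 3 below. For the far field just constructed, Theorem 1 shows that such a certificate cannot stay within a constant factor of the true error.

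The same set answers the question about harmonic polynomial meshes.

**Corollary 1.** *Let $E$ be the compact set above and fix $\Lambda\ge1$. For all sufficiently large $n$, any finite $Z\subset E$ satisfying $\max_E|P|\le\Lambda\max_Z|P|$ for all harmonic polynomials of degree at most $n$ has*
$$|Z|\ge n^3\exp\big(-C(\log\log n)^2\big).$$

*Proof.* Use the preceding construction with $\rho=1/2$ and $L=n$. By (4), the Taylor polynomial of $u_\mu$ of degree $n$ differs from $u_\mu$ on $E$ by at most $e^{n/2}\sum_{l>n}(2l+1)8^{-l}=o(1)$. It has value $1+o(1)$ at the center of $U_{k,\mu}$ and is uniformly $o(1)$ on $E\setminus U_{k,\mu}$. Thus $Z$ meets all $8^k$ balls. ∎

## 4. Closed proxy surfaces

The far field in Theorem 1 is disconnected. To obtain a single closed surface, we use harmonic functions that vanish on a common family of lines, and we join the peaks along those lines.

For real $r\ge8$, let $\operatorname{avg}_k$ denote the average over integers $k\in[r/4,r/2]$. Define
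$$\Phi_r(x,y)=\operatorname{avg}_k\frac{\sin2\pi kx}{2\pi k}\cos\big(2\pi y\sqrt{r^2-k^2}\big),\qquad\varphi_r(y)=\operatorname{avg}_k\cos\big(2\pi y\sqrt{r^2-k^2}\big).$$
Then $\Delta\Phi_r=-4\pi^2r^2\Phi_r$, $|\Phi_r|\le1$, $\varphi_r(0)=1$ and $|\varphi_r'|\le2\pi r$. Moreover,
$$\Phi_r(x+h,y)=h\big(\varphi_r(y)+O(r^2h^2)\big)\qquad(x\in\mathbb Z). \tag{12}$$

**Lemma 4.** *For each integer $G\ge1$, there are $\kappa,C>0$ such that $|\varphi_r(y)|\le Cr^{-\kappa}$ whenever $r\ge8$ and $1/2\le|y|\le r^G$.*

*Proof.* We use van der Corput's derivative estimate [14, Chapter V]. Let $\nu\ge2$ and $V=2^{\nu-1}$. If a smooth real function $f$ satisfies $|f^{(\nu)}|\asymp\tau$ on an interval of length $X\ge1$, then the sum over the integers in that interval satisfies
$$\Big|\sum_ke^{2\pi\mathrm if(k)}\Big|\le C\big(X\tau^{1/(2V-2)}+X^{1-2/V}\tau^{-1/(2V-2)}\big).$$
The constant depends on $\nu$ and on the comparison constants.

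Every derivative of positive order of $\sqrt{1-t^2}$ is strictly negative on $[1/4,1/2]$, as its power series shows. For $f(k)=y\sqrt{r^2-k^2}$, we may therefore take $\tau=|y|r^{1-\nu}$. Choose the least $\nu\ge2$ with $\tau\le r^{-1/2}$. Then $\nu\le G+2$ and $\tau\ge r^{-3/2}$, so
$$|\varphi_r(y)|\le C\big(r^{-1/(4V-4)}+r^{-1/(2V)}\big).\qquad∎$$

**Theorem 2 (Lower bounds for closed surfaces).** *For each $\gamma>0$, there are $\kappa>0$ and surfaces $\Gamma_\varepsilon\subset\{1\le|y|\le4\}$, each diffeomorphic to a sphere and enclosing $\mathcal X$, whose closed exteriors have the following properties.*

1. *For each fixed $1\le\Lambda<3$ and all sufficiently small $\varepsilon$, every $(\varepsilon,\Lambda)$-proxy set has at least $L^{3-\gamma}$ points.*
2. *For all sufficiently small $\varepsilon$, every $(\varepsilon,L^\kappa)$-test family has at least $L^{5/2-\gamma}$ members.*

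*Proof.* Fix a large integer $d$. For a large integer $T$, put
$$m=T^d,\qquad J=\lfloor\sqrt T\rfloor,\qquad H=T^2m,\qquad\sigma=e^{-H},\qquad W(t)=Tt+\frac{Tt^2}{2m}.$$
Constants in this proof may depend on $d$.

Start with the closed ball of radius $H$ centered at $o=(0,0,-2H)$. For each $(\lambda_1,\lambda_2)\in\{0,\dots,m-1\}^2$, attach the vertical segment with these first two coordinates that runs from the upper surface of the ball to height $m$. At every $\lambda\in\{0,\dots,m-1\}^3$, attach a *tooth*
$$\{\lambda+\theta(s_\lambda,t_\lambda,0):0\le\theta\le1\},\qquad s_\lambda=\sigma^2e^{-\sqrt2\pi T(\lambda_2+\lambda_3)},\qquad t_\lambda=\sigma e^{-2\pi W(\lambda_3)}.$$

For $\mu\in\{0,\dots,m-1\}^3$, let $a=W'(\mu_3)\in[T,2T]$ and $r_j=a/\sqrt{1+j^2}$. Define
$$u_\mu(x)=\frac{e^{2\pi(W(\mu_3)+a(x_3-\mu_3))}}{\sigma J}\sum_{j=1}^J\Phi_{r_j}\big(jx_1+x_2,\ (x_1-\mu_1)-j(x_2-\mu_2)\big),$$
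$$v_\mu(x)=\frac{e^{\sqrt2\pi T(x_2+x_3)}}{\sigma^2}\left[\Phi_T\Big(x_1,\frac{(x_3-\mu_3)-(x_2-\mu_2)}{\sqrt2}\Big)-\frac{\sin2\pi Tx_1}{4\pi T}\right].$$
Both functions are harmonic, by the equation for $\Phi_r$. Both vanish on the vertical segments. On the ball, $x_3\le-H$ and $x_2+x_3\le-(2-\sqrt2)H$, so both have modulus at most $\sigma$ there.

We have $Js_\lambda/t_\lambda\le\sigma^{1/2}$ for large $T$. At the point with parameter $\theta$ on the tooth at $\lambda$, (12) therefore gives
$$u_\mu=\theta\alpha_{\lambda\mu}+O(\sigma^{1/2}),\qquad v_\mu=\theta\big(\beta_{\lambda\mu}-\tfrac12\big)+O(\sigma^{1/2}),$$
where
$$\alpha_{\lambda\mu}=e^{-\pi T(\lambda_3-\mu_3)^2/m}\,\frac1J\sum_{j=1}^J\varphi_{r_j}\big((\lambda_1-\mu_1)-j(\lambda_2-\mu_2)\big),$$
$$\beta_{\lambda\mu}=\varphi_T\Big(\frac{(\lambda_3-\mu_3)-(\lambda_2-\mu_2)}{\sqrt2}\Big).$$

Since $r_j\ge\sqrt T/2$, Lemma 4 with $G=2d+3$ applies to every nonzero argument here. If $(\lambda_1,\lambda_2)\ne(\mu_1,\mu_2)$, at most one argument in the sum vanishes. Thus, with $\eta=CT^{-\kappa_1}$ for some $0<\kappa_1\le1/2$, the following statements hold.

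- If $(\lambda_1,\lambda_2)=(\mu_1,\mu_2)$, then $\alpha_{\lambda\mu}=e^{-\pi T(\lambda_3-\mu_3)^2/m}$. Otherwise $|\alpha_{\lambda\mu}|\le\eta$.
- If $\lambda_3-\lambda_2=\mu_3-\mu_2$, then $\beta_{\lambda\mu}=1$. Otherwise $|\beta_{\lambda\mu}|\le\eta$.

The two conditions hold together only when $\lambda=\mu$. Hence $u_\mu+v_\mu$ equals $3/2+o(1)$ at the tip of the tooth at $\mu$, and has modulus at most $1/2+O(\eta)$ on all other teeth. This gives $m^3$ disjoint peaks.

The function $u_\mu$ alone equals $1+o(1)$ at that tip. It is $O(\eta)$ except on teeth of the same vertical segment with $|\lambda_3-\mu_3|<\sqrt m$. Restricting $\mu_3$ to multiples of $3\lceil\sqrt m\rceil$ gives at least $m^{5/2}/4$ disjoint groups of teeth.

Our set is a ball with finitely many disjoint polygonal trees attached, each at one point. It has arbitrarily thin smooth closed neighborhoods diffeomorphic to a closed ball. Choose one on which all the preceding bounds persist up to $1/T$, with disjoint neighborhoods in place of the teeth. Let $E$ be its image under $z=(x-o)/(4H)$. Then
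$$\overline B(0,\tfrac14)\subset E\subset B(0,1),$$
and $|z|=1/2+O(T^{-2})$ near the teeth. In the variable $z$, the functions $u_\mu$ and $u_\mu+v_\mu$ are bounded by $\exp(C_2T^{d+3})$ on $\{|z|\le4/\rho\}$.

Take the largest $T$ with $C_2T^{d+3}\le L/2$, and let $\Gamma_\varepsilon$ be the inversion of $\partial E$. Then $m\asymp L^{d/(d+3)}$. The first part of Lemma 2 applies to $u_\mu+v_\mu$ with $\delta=1/3+o(1)$ and gives the lower bound $m^3$. The second applies to the selected $u_\mu$ with $\delta=O(T^{-\kappa_1})$. It gives the lower bound $m^{5/2}/(16L^\kappa)$ whenever $\kappa<\kappa_1/(d+3)$. Choosing first $d$ large and then $\kappa$ small proves both statements. ∎

In particular, suppose that only $O(L^2)$ proxy points are allowed, uniformly over smooth closed surfaces. The general amplification bound $O(L)$ from Section 2 then cannot be improved to $L^{o(1)}$.

## 5. Selection of $Y_p$ on regular surfaces

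Call a far field *regular* if its boundary is bounded and it is a union of closed balls of one radius $r_0>0$. Examples are the closed exterior of a convex body, such as a cube, and the closed exterior of a compact $C^{1,1}$ surface. Constants in this section may depend on the far field.

We use the standard passage from a Bernstein inequality to a norming set, as in [7]. The required inequality is due to Szegő [13]: there is an absolute constant $C_0$ such that every harmonic polynomial $P$ of degree at most $n$ satisfies
$$\max_{\overline B(z,r)}|\nabla P|\le\frac{C_0n}r\max_{\overline B(z,r)}|P|. \tag{13}$$

**Proposition 2.** *For each regular far field, there is $c>0$ with the following property. Let $L\ge1$ and $0<\delta\le1$. If $Y_p\subset\Gamma$ is finite and every point of $\Gamma$ is within $c\delta/L$ of $Y_p$, then $Y_p$ is an $(\varepsilon,1+\delta)$-proxy set.*

*Proof.* We may assume that $r_0\le(1-\rho)/2$ and $\|q\|_1=1$. By the maximum principle and decay at infinity, $S=\|e_q\|_{\mathcal Y}$ is attained at some $y\in\Gamma$. Choose a ball with $y\in\overline B(z,r_0)\subset\mathcal Y$.

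On $\overline B(z,2r_0)$, the potential is harmonic and bounded by $2/(1-\rho)$. By (4), its Taylor polynomial $P$ about $z$, of some degree $n$ with $2\le n\le CL$, approximates it on $\overline B(z,3r_0/2)$ to within $\eta=\varepsilon/6$.

Let $M(r)=\max_{\overline B(z,r)}|P|$. Integrating (13) gives
$$M(r)\le(r/r_0)^{C_0n}(S+\eta)\qquad(r\ge r_0).$$
A second use of (13) gives $|\nabla P|\le Cn(S+\eta)$ on $\overline B(z,r_0(1+1/n))$.

Choose $y'\in Y_p$ with $|y-y'|\le c\delta/L$. For small $c$, the segment from $y$ to $y'$ lies in this last ball, and
$$S\le|e_q(y')|+2\eta+\tfrac\delta2(S+\eta).$$
Rearranging gives $S\le(1+\delta)|e_q(y')|+6\eta$. ∎

**Theorem 3 (Proxy points on regular surfaces).** *Fix a regular far field and $\Lambda>1$. As $\varepsilon\to0$, the smallest $(\varepsilon,\Lambda)$-proxy set has $\Theta(L^2)$ points.*

*Proof.* For each $y\in\Gamma$, choose a closed ball of radius $r_0$ in $\mathcal Y$ containing $y$. Let $\nu(y)$ be the unit vector from $y$ toward its center. No point of $\Gamma$ lies in the interior of this ball, so
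$$(y'-y)\cdot\nu(y)\le|y'-y|^2/(2r_0)\qquad(y'\in\Gamma).$$
Partition $\Gamma$ into finitely many sets of diameter at most $r_0/2$, on each of which $\nu$ is within $1/4$ of a fixed unit vector $\theta$. For two points in one set, the preceding inequality at both points gives $|(y'-y)\cdot\theta|\le|y'-y|/2$.

Projection along $\theta$ therefore preserves distances within that set up to a factor $\sqrt3/2$. Hence a maximal $h$-separated subset of $\Gamma$ has $O(h^{-2})$ points. Proposition 2 gives the upper bound.

For the lower bound, fix a closed ball $D$ in the inversion of $\mathcal Y$. If $|Y_p|<(n+1)^2$, some nonzero harmonic polynomial $P$ of degree at most $n$ vanishes at all the inverted proxy points. Normalize it by $\max_{z\in D}|z||P(z)|=1$. Chebyshev's growth inequality on lines through the center of $D$ gives $|P|\le C^{n+1}$ on $\{|z|\le4/\rho\}$. Lemma 1 and (1) now imply $1\le34\varepsilon C^{n+1}$, so $n+1\ge cL$. Taking $n=\lfloor|Y_p|^{1/2}\rfloor$ completes the proof. ∎

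For example, an equispaced grid with $O(L/\delta)$ points per edge on the faces of a cube gives amplification $1+\delta$ on its exterior. No quadrature property is required. The tolerance on $Y_p$ is imposed entrywise here, whereas [15] imposes it in the root mean square.

## 6. Conclusion

For the 3D Laplace kernel, bounded error amplification requires $\Theta(L^2)$ proxy points on each fixed regular far field and $L^{3+o(1)}$ points in the worst case, although the rank is always $O(L^2)$. Arbitrary linear measurements do not lower the worst-case exponent if they must estimate the error from both sides. The lower bounds are asymptotic and use exponentially small geometric features, so they do not predict failure at practical tolerances. They show that a justification of $O(L^2)$ bounded equivalent charges must use the geometry of the far field in addition to Green's identity and the rank.

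Two questions remain open. For smooth closed surfaces depending on $\varepsilon$ and a fixed $\Lambda\ge3$, our bounds place the worst-case exponent between $5/2$ and $3$. We also do not know whether $O(L^2)$ points suffice on every fixed Lipschitz surface.
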